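# Simultaneous Depletion and Exact Load Matching for Droop-Controlled BESSs with Unknown Capacities over Strongly Connected Switching Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battery energy storage systems (BESSs) that share a load in proportion to their State of Charge (SoC) are meant to run empty together without charging one another. Distributed versions of this rule rely on estimated averages, and they can miss the load while the estimates are wrong. We give guarantees for the whole discharge. The model has Lipschitz loads with a positive total, unknown time-varying capacities, and no power or ramp limits. Communication is delay-free on a piecewise constant digraph, and each unit knows its out-degree. We design an allocation layer that matches the load at every instant, keeps every unit discharging and empties all units together, whatever the estimators report after clipping. It requires strongly connected graphs, an SoC gain that is not integrable at zero, and a power gain that is unbounded at zero. The first condition is necessary for any distributed scheme that works for all data, and the other two are necessary for this layer. We then add discontinuous estimators and a frequency controller, using one designated unit and at least one link to the frequency reference. For every positive gain, the estimates, the proportional allocation and the frequency become exact strictly before depletion.

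**Nomenclature**

| Symbol | Meaning |
|---|---|
| $E_i,\ P_i,\ r_i$ | SoC, output power, and the ratio $P_i/E_i$ |
| $k_i$ | unknown discharge coefficient |
| $D_i,\ D_\Sigma$ | local load and total load |
| $X,\ E_a,\ P_a$ | $\sum_iE_i$, average SoC $X/n$, average load $D_\Sigma/n$ |
| $\hat E_{a,i},\ \hat P_{a,i}$ | estimates of $E_a$ and $P_a$ |
| $\omega_i,\ \omega_i^*,\ \omega^r$ | frequency, nominal frequency, constant reference |
| $\mathcal G,\ \mathcal L$ | communication digraph and its out-Laplacian |
| $\psi,\ \chi,\ \kappa$ | SoC gain, power gain, design parameter |
| $T,\ T_s$ | depletion time and settling time |

## 1. Introduction

BESSs cover the gap between renewable generation and demand in a microgrid. When several units run in parallel, their controllers must supply the load, restore the frequency, and prevent any unit from running out early. Distributed control pursues these goals through communication between neighbors.

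One approach drives the SoCs to a common value (Hu and Lanzon, 2019). This can make some batteries charge others. Another assigns power in proportion to the remaining charge (Xing et al., 2019). It keeps all units in the same mode, but each unit needs the average SoC and the average load.

Many estimators have been proposed for these averages. Meng et al. (2021) gave asymptotic and finite-time designs. Yang et al. (2022) obtained a prespecified settling time, and Maithripala and Lin (2025) added privacy. Zhang et al. (2026a) combined the allocation with droop control for a constant load. Their Theorem 1 leaves an SoC estimation error of order $1/\beta$, where $\beta$ is a consensus gain. Their Theorem 2 removes this error in finite time if the gains exceed thresholds that depend on global data. Recently, Zhang et al. (2026b, 2026c) treated dynamic loads with a prescribed nonzero error bound.

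However, these theorems concern a fixed graph with two-way links, and they do not guarantee that the load is met during the transient. Several also assume that every SoC stays above a positive constant (Yang et al., 2022; Maithripala and Lin, 2025; Zhang et al., 2026c), which excludes depletion itself. Faster estimation does not by itself remove the transient mismatch. In Section 4, a finite-time scheme drops more than 39% of the load for every admissible gain.

We therefore place the guarantees in the allocation law. The contributions, for the model of Section 2, are as follows.

(i) On strongly connected switching digraphs, an allocation layer with one scalar message gives exact load matching, no charging and exact simultaneous depletion (Theorem 1a). It needs neither the capacities nor correct estimates, and it can be chosen locally Lipschitz.

(ii) None of the three conditions on the graph and the gains can be dropped (Theorem 1b).

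(iii) With one designated unit, all three errors considered by Zhang et al. (2026a) vanish before depletion, for every positive gain and with a bound independent of the switching (Theorem 2). On connected undirected graphs, the proportional allocation can also be reached without estimators or a designated unit (Proposition 1).

Several ingredients are borrowed. Laplacian flows that preserve total supply appear in Cherukuri and Cortés (2015) and Doostmohammadian et al. (2020). Conservation through out-degrees comes from push-sum (Kempe et al., 2003). Sign-based tracking follows Cao and Ren (2012) and Chen et al. (2012). Singular gains are familiar from funnel control (Ilchmann et al., 2002) and prescribed-time control (Song et al., 2017). Here the terminal time is unknown and depends on the trajectory.

Section 2 states the problem. Section 3 gives the schemes and their proofs. Section 4 works out two comparison cases, and Section 5 concludes.

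## 2. The Description of a BESS and Problem Statement

### 2.1 A droop-controlled BESS with unknown capacity

Consider $n\ge2$ discharging units with
$$\dot E_i=-k_i(t)P_i,\qquad \omega_i=\omega_i^*-\hat P_{a,i}.\tag{1}$$
The droop law is that of Zhang et al. (2026a). Their model has $k_i\equiv1/3600$ and a constant load. We let $k_i$ be unknown, to account for degraded capacity and varying efficiency. Unit $i$ measures $E_i$ and a local load $D_i(t)$.

**Assumption 1.** Each $k_i$ is measurable and each $D_i$ is Lipschitz. For some $K\ge1$, unknown to the units,
$$|D_i|\le K,\quad|\dot D_i|\le K,\quad K^{-1}\le D_\Sigma\le K,\quad K^{-1}\le k_i\le K.$$
Initially $E_i(0)>0$, $P_i(0)>0$ and $\sum_iP_i(0)=D_\Sigma(0)$.

Such data are called *admissible*. Individual loads may be zero or negative.

### 2.2 The proportional power allocation

The desired allocation has $r_1=\dots=r_n$ and meets the load, so that $P_i=E_iP_a/E_a$. Its usual distributed form is
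$$P_i=\frac{E_i}{\hat E_{a,i}}\hat P_{a,i}.\tag{2}$$
We treat (2) as a relation to be reached, while the load is met throughout.

**Remark 1.** The relative SoC variation rate is $\dot E_i/E_i=-k_ir_i$. Equal $r_i$ unify this rate when the $k_i$ coincide. Known constant capacities reduce to that case by taking $E_i$ to be stored energy. For unequal unknown $k_i$, we claim equality of the $r_i$ only.

### 2.3 Control objectives

**Problem 1.** Design distributed controllers such that, for all admissible data, there is a finite $T$ with the following properties.

(O1) The load is matched: $\sum_iP_i=D_\Sigma$ on $[0,T)$.

(O2) The units discharge and empty together: $P_i>0$ and $E_i>0$ on $[0,T)$, and $E_i(t)\to0$ as $t\to T$ for every $i$.

(O3) For some $T_s<T$, on $[T_s,T)$ every unit satisfies (2) and
$$\hat P_{a,i}=P_a,\qquad\hat E_{a,i}=E_a,\qquad\omega_i=\omega^r.$$

## 3. Design of the Distributed Secondary Control Schemes

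### 3.1 Graph theory and preliminaries

Let $\mathcal V=\{1,\dots,n\}$. Set $a_{ij}(t)=1$ if unit $i$ receives from $j\neq i$, and $a_{ij}(t)=0$ otherwise. Likewise, $b_i(t)\in\{0,1\}$ indicates access to $\omega^r$.

**Assumption 2.** The $a_{ij}$ and $b_i$ switch finitely often in each bounded interval. Communication is continuous and free of delay. Each unit knows its current out-degree $d_i=\sum_ja_{ji}$.

Define $(\mathcal Lf)_i=d_if_i-\sum_ja_{ij}f_j$. For $S\subseteq\mathcal V$,
$$\sum_{i\in S}(\mathcal Lf)_i=\sum_{j\in S,\,i\notin S}a_{ij}f_j-\sum_{j\notin S,\,i\in S}a_{ij}f_j.$$
In particular, $\mathbf 1^T\mathcal L=0$. Suppose that $\mathcal G$ is strongly connected and $\emptyset\ne S\ne\mathcal V$. If $f_j\ge a$ on $S$ and $f_j\le b$ off $S$, with $a,b\ge0$, then
$$\sum_{i\in S}(\mathcal Lf)_i\ge a-n^2b.\tag{3}$$

Trajectories are locally absolutely continuous, and differential relations hold almost everywhere. We write $E_S=\sum_{i\in S}E_i$. Two standard facts will be used.

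**Lemma 1.** The following hold for locally absolutely continuous functions.

(a) Two functions have equal derivatives almost everywhere on the set where they agree. Hence a finite maximum or minimum has, almost everywhere, the derivative of every function attaining it.

(b) If $\dot V\le-h$ on $\{V>0\}$ for $t\ge t'$, where $h\ge0$, then $V(t)\le\max\{0,V(t')-\int_{t'}^th\}$.

**Lemma 2** (Berman and Plemmons, 1994, Chapter 6). If $\mathcal G$ is strongly connected, then $\mathcal L$ is a singular irreducible M-matrix. Each of its proper principal submatrices is invertible, with an entrywise nonnegative inverse.

### 3.2 Distributed power allocation scheme

Let $\psi,\chi:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing. The allocation layer is
$$P=D+z,\qquad\dot z=-\mathcal Lu,\qquad u_i=\big(\psi(E_i)+\chi(P_i)\big)\sigma_i,\tag{4}$$
where $z(0)=P(0)-D(0)$ and $\sigma_i(t)\in[-1,1]$ is measurable. Unit $i$ broadcasts $u_i$. A positive value hands power to its receivers, and a negative value takes power from them. No load derivative is measured.

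We restrict $\sigma_i$ only when $r_i$ is extreme. A trajectory satisfies the *band condition* if, for each $\eta>0$, there are $0<\underline\lambda\le\bar\lambda$ such that, whenever $X\ge\eta$,
$$\sigma_i=1\ \text{ if }r_i>\bar\lambda,\qquad\sigma_i=-1\ \text{ if }r_i<\underline\lambda.\tag{5}$$
An example is
$$\psi(E)=\frac\kappa E,\qquad\chi(P)=\frac\kappa P,\qquad\sigma_i=\operatorname{sat}\Big(\ln\frac{r_i}{\lambda_i(t)}\Big).\tag{6}$$
Here $\operatorname{sat}$ clips to $[-1,1]$, and $\lambda_i$ is any measurable signal with values in a compact subinterval of $(0,\infty)$. It may be a clipped estimate of $P_a/E_a$, or just a constant.

The next lemma keeps positive quantities away from zero.

**Lemma 3.** Let $\mathcal G(t)$ be strongly connected at all times. On $[0,t^*)$, let $y_i>0$ satisfy $\dot y=w+\mathcal Lf$ with $|w_i|\le W$. Suppose that $\sum_iy_i\ge Y$, where $Y$ is positive, nonincreasing and locally absolutely continuous. Let $\phi>0$ be nonincreasing with $\phi(0^+)=\infty$. Assume that, for some $A\ge0$ and $\delta>0$,
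$$Yf_i\le A+\phi(y_i/Y)\ \text{ always},\qquad Yf_i\ge\phi(y_i/Y)\ \text{ if }y_i<\delta Y.$$
Then $y_i\ge cY$ on $[0,t^*)$. The constant $c>0$ depends only on $n,W,A,\delta,\phi$, an upper bound for $Y(0)$, and a positive lower bound for the $y_i(0)$.

*Proof.* Order the components as $y_{(1)}\le\dots\le y_{(n)}$. Then $y_{(n)}\ge c_nY$ with $c_n=1/n$. Suppose that $y_{(l+1)}\ge c_{l+1}Y$ on $[0,t^*)$. Choose $\varepsilon\in(0,\delta]$ such that $\varepsilon Y(0)\le\min_iy_i(0)$ and
$$\phi(\varepsilon)\ge nWY(0)+n^2\big(A+\phi(c_{l+1})\big).$$

Let $Q=\min_{|S|=l}\sum_{i\in S}y_i$. When $Q<\varepsilon Y$, a minimizing set $S$ has $Yf_j\ge\phi(\varepsilon)$ on $S$ and $Yf_j\le A+\phi(c_{l+1})$ off $S$. Lemma 1(a) and (3) then give $\dot Q\ge0$. Since $Y$ is nonincreasing and $Q(0)\ge\varepsilon Y(0)$, Lemma 1(b) gives $Q\ge\varepsilon Y$ throughout. Thus $y_{(l)}\ge(\varepsilon/l)Y$, and downward induction finishes the proof. ∎

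**Theorem 1.** Let Assumption 2 hold, and consider the conditions

- (C1) $\mathcal G(t)$ is strongly connected on every interval between switches;
- (C2) $\int_0^1\psi(E)\,dE=\infty$;
- (C3) $\chi(0^+)=\infty$.

(a) Suppose that (C1)–(C3) hold and the data are admissible. Take a trajectory of (1) and (4) on $[0,t^*)$ that has $E_i,P_i>0$ and satisfies the band condition. Then it matches the load, $t^*$ is finite, and one of the following holds:

- all $E_i$ tend to zero as $t\to t^*$;
- all $E_i$ and $P_i$ are bounded away from zero on $[0,t^*)$.

In particular, (6) achieves (O1) and (O2) for every $\kappa>0$.

(b) If (C1) fails, no causal scheme based on local measurements and received messages achieves (O1) and (O2) for all admissible data. If (C2) or (C3) fails, there are admissible data for which (4) violates (O2), however the $\sigma_i$ are chosen.

*Proof of (a).* Since $\mathbf 1^T\mathcal L=0$, we have $\sum_iP_i=D_\Sigma$. Consequently
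$$P_i\le K,\qquad-K^2\le\dot E_i<0,\qquad K^{-2}\le-\dot X\le K^2,\tag{7}$$
and $t^*\le K^2X(0)$. Each $E_i$ has a limit at $t^*$. Let $Z$ be the set of units whose limit is zero, and suppose that $Z\ne\mathcal V$. Then $X$ is bounded away from zero, so (5) holds with fixed $\underline\lambda,\bar\lambda$. Choose $\eta>0$ with $E_j\ge\eta$ for all $j\notin Z$.

First, we show that $Z$ is empty. Assume otherwise, and work on an interval $[t',t^*)$ on which the graph is constant. If $j\notin Z$ and $u_j>0$, then (5) gives $P_j\ge\underline\lambda\eta$. Hence
$$u_j\le B:=\psi(\eta)+\chi(\underline\lambda\eta)\qquad(j\notin Z).$$

Let $N$ be the principal submatrix of $\mathcal L$ indexed by $Z$. Define
$$h=N^{-1}\mathbf 1,\qquad y=N^{-1}(P_i)_{i\in Z},\qquad V=\max_{i\in Z}\frac{y_i}{h_i},\qquad\bar h=\max_{i\in Z}h_i.$$
By Lemma 2, $h$ and $y$ are positive. Componentwise,
$$(\dot P_i)_{i\in Z}\le-N(u_i)_{i\in Z}+(K+nB)\mathbf 1.$$
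Multiplying by $N^{-1}\ge0$ gives
$$\dot y_i\le-u_i+(K+nB)h_i.\tag{8}$$
The off-diagonal entries of $N$ are nonpositive. Therefore every $j\in Z$, and every index $i$ attaining $V$, satisfy
$$P_j\le N_{jj}y_j\le n\bar hV,\qquad P_i=(Ny)_i\ge V(Nh)_i=V.\tag{9}$$

Put $U=V-\bar\lambda E_Z$. If $U>0$, a maximizing index has $r_i>\bar\lambda$ by (9), so $u_i\ge\psi(E_i)$. Also $E_i\le K^2(t^*-t)$ by (7). Thus (8) yields
$$\dot U\le K+nB+\bar\lambda K^2-\frac{\psi\big(K^2(t^*-t)\big)}{\bar h}\qquad\text{on }\{U>0\}.$$
By (C2) and the monotonicity of $\psi$, the right side is negative near $t^*$ and has integral $-\infty$. Lemma 1(b) gives $U\le0$ on a final interval. There, (9) implies
$$\dot E_Z\ge-Kn^2\bar h\bar\lambda E_Z.$$
So $E_Z$ cannot reach zero in finite time, a contradiction.

Hence $E_i\ge\eta$ for all $i$. Now $-u_i\le\psi(\eta)+\chi(P_i)$ always, and $-u_i\ge\chi(P_i)$ when $P_i<\underline\lambda\eta$. Apply Lemma 3 with $y=P$, $w=\dot D$, $f=-u$, $Y=1/K$ and $\phi(x)=\chi(x/K)/K$. Condition (C3) gives $\phi(0^+)=\infty$, so the $P_i$ are bounded away from zero.

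Under (6), the closed loop is locally Lipschitz in the state. In the second alternative, its solution stays in a compact subset of $\{E_i>0,P_i>0\}$ and can be continued. The maximal solution must therefore satisfy the first alternative.

*Proof of (b).* Suppose that (C1) fails on $(t_1,t_2)$. Some nonempty proper set $S$ then receives nothing from outside during that interval. Let $t_m=(t_1+t_2)/2$, $k_i=1/t_m$ and $E_i(0)=P_i(0)=1$. If all $D_i\equiv1$, then (O1) and (O2) force $T=t_m$.

Now add $\min\{(t-t_1)_+,1\}$ to the load of one unit outside $S$. The depletion time must become some $T'\in(t_1,t_m)$. Up to $T'$, the units in $S$ have the same information in both cases, so their possible behaviors are the same. Yet they must be empty at $T'$ in the second case and nonempty in the first.

Suppose that (C2) fails. Take $k_i=D_i=P_i(0)=1$, $E_1(0)=\varepsilon\le1/(4n)$, and $E_j(0)=1$ for $j\ne1$. Consider the maximal initial interval on which $E_1>0$ and all $P_i\ge1/2$. Its length is at most $2\varepsilon$, so $E_j\ge1/2$ on it for $j\ne1$. Over this interval,
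$$\int\sum_i|u_i|\,dt\le2\int_0^\varepsilon\psi(E)\,dE+2n\varepsilon\big(\psi(\tfrac12)+\chi(\tfrac12)\big),$$
which tends to zero with $\varepsilon$. For small $\varepsilon$, all $P_i$ thus stay above $3/4$. The interval must end with unit 1 empty and the others at least half full.

Finally, suppose that $\chi$ is bounded. Take $k_i=E_i(0)=P_i(0)=D_i(0)=1$. During $[0,\varepsilon]$, lower $D_1$ linearly by 2 and raise $D_2$ linearly by 2. If (O2) held and $\varepsilon\le1/(2n)$, then $E_i\ge1/2$ on this interval, and $u$ would be bounded independently of $\varepsilon$. This gives $P_1(\varepsilon)=-1+O(\varepsilon)$, which is negative for small $\varepsilon$. ∎

**Remark 2.** For $\psi(E)=\kappa E^{-p}$, condition (C2) holds exactly when $p\ge1$, whatever $\kappa>0$ is. Thus (6) has the critical exponent. The condition says that a nearly empty unit can shed any given power before its charge is used up.

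**Remark 3.** Any estimator whose output remains defined can supply $\lambda_i$ in (6) after clipping. Its errors change how the power is shared, but they cannot break (O1) or (O2).

### 3.3 Distributed finite-time control scheme

For (O3), the estimators must settle before a time $T$ that no unit knows. We first give each unit a local measure of the total remaining charge:
$$s=E+\zeta,\qquad\dot\zeta=\mathcal L(1/s),\qquad\zeta(0)=0,\qquad g_i=\kappa/s_i,\tag{10}$$
where $1/s$ is taken componentwise.

Let $\operatorname{Sgn}$ be the sign function with $\operatorname{Sgn}(0)=[-1,1]$. Designate one unit, labeled 1. For each input $v\in\{E,D\}$, run a copy of
$$m=v+q,\qquad\dot q=-\mathcal Lu^v,\qquad q(0)=0,\tag{11a}$$
$$u_1^v=0,\qquad\dot{\hat v}_1\in g_1\operatorname{Sgn}(m_1-\hat v_1),\tag{11b}$$
$$u_i^v\in g_i^2\operatorname{Sgn}(m_i-\hat v_i),\qquad\dot{\hat v}_i\in g_i^2\operatorname{Sgn}\Big(\sum_ja_{ij}(\hat v_j-\hat v_i)\Big)\quad(i\ne1).\tag{11c}$$
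The output $\hat v_i$ is $\hat E_{a,i}$ for $v=E$ and $\hat P_{a,i}$ for $v=D$. The nominal frequency controller is the sign law of Zhang et al. (2026a) with a new gain:
$$\dot\omega_i^*\in g_i^2\operatorname{Sgn}\Big(\sum_ja_{ij}(\omega_j^*-\omega_i^*)+b_i(\omega^r+\hat P_{a,i}-\omega_i^*)\Big).\tag{12}$$
The initial values of $\hat v_i$ and $\omega_i^*$ are arbitrary. In (4), choose
$$\psi(E)=\frac{\kappa^2}{E^2},\quad\chi(P)=\frac\kappa P,\quad\sigma_i\in\operatorname{Sgn}(P_i-\lambda_iE_i),\quad\lambda_i=\frac{\max\{\hat P_{a,i},1/g_i\}}{\max\{\hat E_{a,i},s_i/g_i\}}.\tag{13}$$
Each unit broadcasts seven scalars and uses neither $n$ nor $K$.

The closed loop is a differential inclusion on the domain $E_i,P_i,s_i>0$. A sender and its receivers use the same value of each message. The right side is measurable in time, locally bounded and upper semicontinuous in the state, with nonempty compact convex values. Hence solutions exist locally and can be continued while they stay in a compact subset of the domain (Filippov, 1988, §7). Uniqueness is not needed.

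Two lemmas describe the reaching phase. In both, $\mathcal G(t)$ is strongly connected at all times, and the gains satisfy $G_i(t)\ge G(t)>0$.

**Lemma 4.** Let $y_0$ be the state of a reference node, and let
$$\dot y_i\in G_i\operatorname{Sgn}\Big(\sum_{j\in I\cup\{0\}}a_{ij}(y_j-y_i)\Big),\qquad i\in I.$$
Suppose that at each time every node of $I$ is reachable from node 0. Then $V=\max_{i\in I}|y_i-y_0|$ satisfies $\dot V\le|\dot y_0|-G$ on $\{V>0\}$.

*Proof.* After changing signs if necessary, $S=\{i\in I:y_i-y_0=V\}$ is nonempty. Some $i\in S$ receives from a node outside $S$. Its sign argument is strictly negative, so $\dot y_i=-G_i$. Apply Lemma 1(a). ∎

**Lemma 5.** Let $I\subseteq\mathcal V$, with $u_j=0$ for $j\notin I$, and let
$$\dot e_i=w_i-(\mathcal Lu)_i,\qquad u_i\in G_i\operatorname{Sgn}(e_i),\qquad i\in I.$$
Suppose that $I\ne\mathcal V$ or $\sum_ie_i=0$. Then $F=\sum_{i\in I}\max\{e_i,0\}$ satisfies
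$$\dot F\le\sum_{i\in I}|w_i|-\mu G\quad\text{on }\{F>0\},\qquad\mu=\tfrac12(2n^2)^{1-n}.$$

*Proof.* Put $\rho=1/(2n^2)$. When $F>0$, some $u_i$ is at least $G$. So one of the $n$ disjoint intervals $(\rho^{l+1}G,\rho^lG)$, $0\le l<n$, contains no $u_j$. For this $l$, let $\theta=\rho^lG$ and $S=\{i:u_i\ge\theta\}$.

The set $S$ lies in $I$. It contains every index with $e_i>0$ and none with $e_i<0$, so it is nonempty and proper. By Lemma 1(a), $\dot e_i=0$ almost everywhere on $\{e_i=0\}$. Therefore (3) gives
$$\dot F=\sum_{i\in S}\dot e_i\le\sum_{i\in I}|w_i|-(\theta-n^2\rho\theta)\le\sum_{i\in I}|w_i|-\mu G.\qquad∎$$

**Theorem 2.** Let Assumptions 1 and 2 and (C1) hold, and let $\sum_ib_i(t)\ge1$ at all times. For every $\kappa>0$, every maximal solution of (1), (4) and (10)–(13) satisfies (O1)–(O3). Moreover,
$$X(T_s)\ge\min\Big\{X(0),\frac\kappa C,\frac{\kappa^2}C\Big\}e^{-C/\kappa},\qquad T_s\le\frac C\kappa\ \text{ if }\kappa\ge C.\tag{14}$$
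Here $C$ depends only on $n$, $K$, $\omega^r$, bounds on the initial states, and a positive lower bound for the $E_i(0)$. It does not depend on $\kappa$ or on the switching.

*Proof.* Below, "constant" means a quantity with the dependence just stated. Take a maximal solution on $[0,T)$. It matches the load and satisfies (7), so $T\le K^2X(0)$.

*Step 1: gains and depletion.* We have $\sum_is_i=X$. Apply Lemma 3 with $y=s$, $w=\dot E$, $f=1/s$, $Y=X$ and $\phi(x)=1/x$. It gives a constant $c_0\in(0,1]$ with $c_0X\le s_i\le X$. Writing $\gamma=\kappa/X$, we obtain
$$\gamma\le g_i\le\gamma/c_0.\tag{15}$$
Hence $m$, $\hat v$ and $\omega^*$ move at speed at most $C_0(1+\gamma^2)$ for a constant $C_0$.

While $X\ge\eta>0$, these states are bounded and each $\lambda_i$ lies between positive bounds. Thus the band condition holds. If $X$ did not tend to zero, Theorem 1(a) would confine the solution to a compact subset of the domain, contradicting maximality. This proves (O1) and (O2). Also $X\le K^2(T-t)$, so the integrals of $\gamma$ and $\gamma^2$ diverge at $T$.

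*Step 2: a threshold time.* Set $\gamma_0=8n^2K^3/(\mu c_0)$. Let $t_0$ be the first time at which $X\le\min\{\kappa,\kappa^2\}/\gamma_0$. On $[t_0,T)$,
$$\gamma\ge\gamma_0\ge1,\qquad1/X\le\gamma^2/\gamma_0.\tag{16}$$
If $t_0>0$, then $\min\{\kappa,\kappa^2\}<\gamma_0X(0)$, and (7) gives
$$\int_0^{t_0}\gamma^2dt\le\frac{K^2\kappa^2}{X(t_0)}=K^2\gamma_0\max\{\kappa,1\}\le K^2\gamma_0\max\{\gamma_0X(0),1\}.$$
So $m$, $\hat v$ and $\omega^*$ are bounded by a constant at $t_0$. The same is true at any later time $t$ for which $\int_{t_0}^t\gamma^2$ is bounded by a constant.

*Step 3: agreement of the estimates.* Apply Lemma 4 to (11c), with unit 1 as the reference. Whenever $V=\max_i|\hat v_i-\hat v_1|$ is positive after $t_0$,
$$\dot V\le\gamma/c_0-\gamma^2\le-\gamma^2/2.$$
Thus $\hat v_i=\hat v_1$ for both inputs from some $t_1<T$ on, with $\int_{t_0}^{t_1}\gamma^2$ bounded by a constant.

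*Step 4: the auxiliary states and the frequency.* For $t\ge t_1$ and $i\ne1$, the error $e_i=m_i-\hat v_1$ obeys
$$\dot e_i=\dot v_i-\dot{\hat v}_1-(\mathcal Lu^v)_i,\qquad u_i^v\in g_i^2\operatorname{Sgn}(e_i).$$
By (7), (15) and (16),
$$\sum_{i\ne1}|\dot v_i-\dot{\hat v}_1|\le n(K^2+\gamma/c_0)\le\mu\gamma^2/2.$$
Apply Lemma 5 to $e$ and to $-e$, with $I=\mathcal V\setminus\{1\}$. The positive and negative parts each decrease at rate at least $\mu\gamma^2/2$ until they vanish.

For $t\ge t_1$, equation (12) has the form in Lemma 4, with $y_0=\omega^r+\hat P_{a,1}$ and $a_{i0}=b_i$. So $\max_i|\omega_i-\omega^r|$ decreases at rate at least $\gamma^2/2$ until it vanishes. Hence, from some $t_2<T$ on,
$$m_i=\hat v_1\ \ (i\ne1),\qquad\omega_i=\omega^r\ \ (i\in\mathcal V),$$
and $\int_{t_1}^{t_2}\gamma^2$ is bounded by a constant.

*Step 5: exact averages.* Let $v_a=\frac1n\sum_iv_i$. Since $\sum_im_i=nv_a$, for $t\ge t_2$ we have $m_1-\hat v_1=n(v_a-\hat v_1)$. By (11b),
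$$\frac d{dt}|\hat v_1-v_a|\le K^2-\gamma\le-\gamma/2\qquad\text{whenever }\hat v_1\ne v_a.$$
All estimates are therefore exact from some $t_3<T$ on, with $\int_{t_2}^{t_3}\gamma$ bounded by a constant.

*Step 6: exact allocation.* Since $g_i\ge nK$, we have $1/g_i\le P_a$ and $s_i/g_i\le E_a$. Thus $\lambda_i=D_\Sigma/X$ for $t\ge t_3$. The errors $e_i=P_i-D_\Sigma E_i/X$ sum to zero and satisfy $\dot e_i=w_i-(\mathcal Lu)_i$, where
$$w_i=\dot D_i-\frac d{dt}\frac{D_\Sigma E_i}X,\qquad|w_i|\le2nK+\frac{2K^3}X.$$
By (16), $\sum_i|w_i|\le4n^2K^3\gamma^2/\gamma_0\le\mu\gamma^2/2$. The gains in (4) are at least $\kappa^2/E_i^2\ge\gamma^2$. Lemma 5 gives $\dot F\le-\mu\gamma^2/2$ on $\{F>0\}$, and $F(t_3)\le K$. Hence $e=0$ from some $T_s<T$ on, with $\int_{t_3}^{T_s}\gamma^2\le2K/\mu$. This proves (O3).

*Step 7: the bounds.* Since $\gamma\le\gamma^2$ after $t_0$, Steps 3–6 give $\int_{t_0}^{T_s}\gamma\le C_1$ for a constant $C_1$. By (7),
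$$\ln\frac{X(t_0)}{X(T_s)}\le\frac{K^2C_1}\kappa,\qquad X(t_0)=\min\Big\{X(0),\frac\kappa{\gamma_0},\frac{\kappa^2}{\gamma_0}\Big\}.$$
If $\kappa\ge\max\{1,\gamma_0X(0)\}$, then $t_0=0$. Using $\gamma\ge\kappa/X(0)$, we get $T_s\le C_1X(0)/\kappa$. This proves (14). ∎

**Remark 4.** The data in Theorems 1 and 2 of Zhang et al. (2026a), with all units initially discharging, are a special case: equal constant $k_i$, constant loads and a fixed undirected graph. Theorem 2 removes the residual error of their first theorem and the gain thresholds of their second, and it adds (O1) and (O2). If bounds on the data are known, (14) allows any settling time to be imposed. The costs are a designated unit and discontinuous feedback whose gains grow without bound near $T$. The constant $C$ also grows rapidly with $n$.

On undirected graphs, the proportional allocation can be reached by exchanging $r_i$ alone.

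**Proposition 1.** Let Assumptions 1 and 2 hold, with every $\mathcal G(t)$ undirected and connected. Put $G_i=\kappa(r_i^2+1/r_i)$ and replace (4) by
$$P_i=D_i+z_i,\qquad\dot z_i=-\sum_ja_{ij}(G_i+G_j)\sigma_{ij},\qquad\sigma_{ij}=-\sigma_{ji}\in\operatorname{Sgn}(r_i-r_j).$$
For every $\kappa>0$, every maximal solution satisfies (O1) and (O2), and $P_i=E_iP_a/E_a$ on some interval $[T_s,T)$ with $T_s<T$.

*Proof.* Antisymmetry gives load matching and (7). Let $R=\max_ir_i$, $r=\min_ir_i$ and $\lambda=D_\Sigma/X$. The number $\lambda$ is a weighted mean of the $r_i$ with positive weights.

Sum the identity $E_i\dot r_i=\dot P_i+k_iP_ir_i$ over the maximizing set $S$, and then over the minimizing set $S'$. Internal edges cancel, and a nonempty proper set has a boundary edge. Hence
$$E_S\dot R\le nK+K^2R-\kappa R^2\ \text{ if }R>\lambda,\qquad E_{S'}\dot r\ge\frac\kappa r-nK\ \text{ if }r<\lambda.$$
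Choose $R_0$ such that the first right side is negative for $R\ge R_0$. Since $1/(KX(0))\le\lambda\le K/X$ and $X$ decreases, Lemma 1(b) gives
$$\min\Big\{r(0),\frac\kappa{nK},\frac1{KX(0)}\Big\}\le r_i\le\max\Big\{R(0),R_0,\frac KX\Big\}.$$
While $X$ is bounded away from zero, so are all $E_i$ and $P_i$. Continuation gives (O2).

Finally, $\lambda\to\infty$ as $t\to T$, and $\dot\lambda\ge K^{-3}X^{-2}-nK/X>0$ near $T$. So, close to $T$, we have $\frac d{dt}(R-\lambda)\le-\dot\lambda$ on $\{R>\lambda\}$. By Lemma 1(b), $R=\lambda$ on a final interval, which forces $r_i=\lambda$ for all $i$. ∎

## 4. Some Analytical Cases

We compare with the two schemes of Zhang et al. (2026a), both of which impose (2) from the start. The cases are computed by hand, and no simulations are reported. Take two linked units and a constant load. Time is measured in hours, so that $k_i=1$.

### 4.1 Case 1. The earlier asymptotic scheme

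That scheme starts from $\hat E_{a,i}=E_i$ and $\hat P_{a,i}=P_i$, and it conserves $\hat P_{a,1}+\hat P_{a,2}$. At $t=0$ it has $\dot{\hat E}_{a,i}-\dot E_i=-\beta(E_i-E_j)$. Differentiating (2) gives
$$\frac d{dt}(P_1+P_2)\Big|_{t=0}=\beta(r_1-r_2)(E_1-E_2).$$
Supply departs from demand at once whenever both the SoCs and the ratios differ. Raising $\beta$ to reduce the final error makes this departure faster.

### 4.2 Case 2. The earlier finite-time scheme

Let $P_i(0)=\hat P_{a,i}(0)=1$, $E_1(0)=0.01$ and $E_2(0)=1$, with internal states initially zero. The load is 2 and $\hat P_{a,i}\equiv1$. The gain condition of that scheme reads $\alpha>\sqrt2$. Until the SoC estimates meet,
$$\hat E_{a,1}=E_1+x,\qquad\hat E_{a,2}=E_2-x,\qquad x=2\alpha t.$$

For $x\le0.1$ we have $t<0.04$. While $\hat E_{a,2}\ge1/2$, equation (2) gives $P_2\le1.2$, and therefore $\hat E_{a,2}\ge0.85$. This bound thus persists up to $x=0.1$. Since $\hat E_{a,1}\le0.11$, the estimates have not yet met. At $x=0.1$,
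$$P_1+P_2\le\frac{0.01}{0.11}+1+\frac{0.1}{0.85}<1.21.$$
More than 39% of the load is unserved at that instant, however large $\alpha$ is. With the same data, each scheme of Section 3 delivers $P_1+P_2=2$ throughout, and both batteries empty at $T=0.505$.

## 5. Conclusions

For Lipschitz loads with a positive total and unknown capacities, distributed load matching and simultaneous depletion without charging can be guaranteed for all admissible data exactly when every graph in the switching sequence is strongly connected. For the proposed layer, the required growth of the two gains is also characterized. With a designated unit and access to the frequency reference, the averages, the allocation and the frequency become exact before depletion for every positive gain. The model omits line flows, inverter ratings, ramp limits, load jumps and communication delays. Finding the least charge that must be left unused under such limits is a natural next problem.
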